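# Quasi-Optimal Approximate Minimization of Weighted Tree Automata with a Prescribed Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a weighted tree automaton with $n$ states computing a function $f$, and a budget $k<n$, how close can an efficient algorithm come to the best $k$-state approximation of $f$ in the $\ell^2$ norm? Balle and Rabusseau proposed to truncate a canonical form, the singular value tree automaton. The error of this truncation can exceed the optimum by an arbitrarily large factor. We give an algorithm that takes the same canonical form as input and returns an automaton with at most $k$ states whose error is at most $10\sqrt{k+2}$ times the optimum, plus $\varepsilon\|f\|_2$. The factor does not depend on $n$, on the ranked alphabet, on the Hankel singular values or on the sizes of the trees. In real arithmetic with symmetric eigendecompositions, the running time is polynomial in the size of the automaton, in $\log(1/\varepsilon)$, and in the logarithm of the mean tree size under the weights $f(t)^2$. The main obstacle is that the Gramian equation of a tree automaton is polynomial, so that the problem stays nonconvex after the rank constraint is relaxed. We overcome it with a sequence of convex relaxations, each of which tightens the next, and with a rounding procedure based on a holomorphic fixed point problem. A consequence is a proper agnostic $\ell^2$ learning algorithm, with the same factor, for arbitrary distributions on trees.

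## 1 Introduction

Weighted tree automata (WTA) [7] compute real-valued functions on trees, including the weights that probabilistic and weighted context-free grammars assign to their derivations. Exact minimization of WTA is a matter of linear algebra: the least number of states needed to compute $f$ is the rank of its Hankel matrix $H_f$, whose rows are indexed by contexts and whose columns are indexed by trees [8].

Approximate minimization is harder. One fixes a number of states $k$ and asks for an automaton whose error is close to

$$\mathrm{OPT}_k(f)=\inf\{\|f-f'\|_2 : f' \text{ is computed by a WTA with at most } k \text{ states}\}.$$

The problem arises when a large grammar has to be compressed. It also arises when a small model is fitted to data that no small model generated.

Building on the theory for strings of Balle, Panangaden and Precup [4], Balle and Rabusseau [5] introduced the singular value tree automaton (SVTA), whose states correspond to the singular values $\mathfrak s_1\ge\dots\ge\mathfrak s_n$ of $H_f$. They proposed to keep the first $k$ states, bounded the resulting error on each tree, and conjectured that the squared $\ell^2$ error is at most $\sum_{i>k}\mathfrak s_i^2$. Bounds of this kind do not compare the truncation with the best $k$-state automaton, and no such comparison holds. A tree appears in $H_f$ once for each of its nodes. A state that contributes almost nothing to $f$ can therefore have a large singular value, provided that it occurs many times within large trees (Proposition 3).

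Comparisons with the optimum are available in neighbouring settings. For a one-letter alphabet, the theory of Adamyan, Arov and Krein [1] gives optimal approximations in the spectral norm of the Hankel matrix [3]. Its extension to several letters is discussed in [16]. The one-letter $\ell^2$ problem is $\mathcal H_2$ model reduction, where the standard algorithms search for stationary points [13]. For tensors arranged along one fixed tree, the hierarchical SVD is optimal up to a factor of the order of the square root of the number of nodes [12]. Algorithms that enlarge the ranks are given in [17], and agnostic learning on a fixed tree is studied in [10]. These tensor methods choose separate parameters at every node. A WTA must use the same parameters at all nodes of infinitely many trees.

We show that an automaton with at most $k$ states and error $O(\sqrt k)\,\mathrm{OPT}_k(f)+\varepsilon\|f\|_2$ can be computed from the SVTA, over any ranked alphabet (Theorem 2). The number of real arithmetic operations and eigendecompositions is polynomial in the size of the input, in $\log(1/\varepsilon)$ and in the logarithm of the mean tree size. After the preliminaries in Section 2, the argument proceeds as follows.

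- *Section 3 reduces the problem to a matrix inequality.* The tree Gramian of a WTA solves a fixed point equation $G=F(G)$. Approximations with $k$ states correspond to solutions of $X\preceq F(X)$ with rank at most $k$. For strings, $F$ is affine and the inequality is convex. For trees, $F$ is a polynomial whose degree is the maximal arity.

- *Section 4 solves a relaxation of this inequality.* Any upper bound on $I-X$ for an optimal $X$ yields a valid linear constraint. The point of maximal determinant in the resulting convex set yields a new upper bound, at the price of a factor $k+2$. We iterate until the two are consistent.

- *Section 5 rounds the relaxed solution to an automaton.* The relaxed solution defines an indefinite quadratic form. From it we build a holomorphic self-map of a matrix ball, whose approximate fixed points give the required automata.

- *Section 6 combines these steps* and derives the learning result.

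Several tools are classical. Linearizing products by means of bounds on the variables goes back to McCormick [18]. The optimality condition that we use for determinants is that of Kiefer and Wolfowitz [14]. Finding an invariant definite subspace as a fixed point in a matrix ball is an idea of Krein [15], and such subspaces underlie the Ball–Helton approach to Hankel approximation [2]. Our use of truncated Taylor series is in the spirit of Barvinok's interpolation method [6]. The ingredients specific to trees are the self-tightening relaxation (Theorem 7) and a pair of matching tensor inequalities (Lemmas 6 and 9). Together they prevent losses from accumulating along the branches.

## 2 Background and Preliminaries

### 2.1 Linear Algebra and Fixed Points

We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean and spectral norms, and $M^*$ for the conjugate transpose. Kronecker products of positive semidefinite matrices are monotone in each factor. Inversion reverses the order on positive definite matrices. In a Kronecker product with $p$ factors, $M_{[j]}$ denotes the matrix that acts as $M$ on factor $j$ and as the identity on the others. The $r$-th elementary symmetric polynomial is denoted by $e_r$.

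Let $\mathbb B$ be the open unit ball of a norm on $\mathbb C^d$. The Earle–Hamilton theorem [11] states that a holomorphic map $\phi:\mathbb B\to\mathbb B$ with $\sup\|\phi\|<1$ has a unique fixed point, and that all its orbits converge to this point. Suppose that $\phi$ also depends holomorphically on a parameter. The fixed point is then a pointwise limit of uniformly bounded holomorphic functions of the parameter, and is therefore holomorphic.

**Lemma 1.** *Let $\phi:\mathbb B\to\mathbb B$ be holomorphic with $\sup\|\phi\|\le\rho<1$, and let $z_*$ be its fixed point. Then $I-\phi'(z_*)$ is invertible, and for all $z\in\mathbb B$,*
$$\|z-z_*\|\le \frac{2}{1-\rho}\,\|z-\phi(z)\|.$$

*Proof.* For $w\neq0$ and $|\zeta|<(1-\rho)/\|w\|$, let $z_w(\zeta)$ be the fixed point of $\phi+\zeta w$. Differentiating at $\zeta=0$ gives $(I-\phi'(z_*))z_w'(0)=w$, which proves invertibility.

Now take $w=z-\phi(z)$. The bound is trivial if $w=0$ or $\|w\|\ge1-\rho$. Otherwise $z_w(1)=z$. The bound is then the Schwarz lemma applied to $z_w(\zeta)-z_*$, which vanishes at $0$ and has norm at most $2$. □

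### 2.2 Trees and Weighted Tree Automata

Let $\mathcal F$ be a finite ranked alphabet. A symbol $g$ has arity $\sharp g$, and $P$ is the maximal arity. The number of nodes of a tree $t$ is $|t|$, and $\|f\|_2^2=\sum_tf(t)^2$.

A WTA with $n$ states consists of a vector $\alpha\in\mathbb R^n$ and a matrix $A^g\in\mathbb R^{n\times n^{\sharp g}}$ for each symbol $g$. For a leaf symbol this matrix is a single column. The automaton computes $f(t)=\alpha^\top\omega(t)$, where
$$\omega(g(t_1,\dots,t_p))=A^g\big(\omega(t_1)\otimes\dots\otimes\omega(t_p)\big).$$
We place the matrices $A^g$ side by side in one matrix $A\in\mathbb R^{n\times d_n}$, where $d_n=\sum_g n^{\sharp g}$, and denote the automaton by $(\alpha,A)$. For any matrix $C$, let
$$C^{\otimes}=\bigoplus_{g\in\mathcal F}C^{\otimes\sharp g},\qquad\text{with } C^{\otimes 0}=1 .$$
This operation respects products and adjoints.

When it converges, the tree Gramian $G=\sum_t\omega(t)\omega(t)^\top$ satisfies
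$$G=F(G),\qquad\text{where } F(X)=AX^{\otimes}A^\top .$$
This follows by splitting the sum according to the root symbol [5, Theorem 4]. We call a WTA *normalized* if $G=I$. In that case $AA^\top=I$ and $\|f\|_2=\|\alpha\|$. An SVTA has $G=\mathrm{diag}(\mathfrak s_1,\dots,\mathfrak s_n)$, so it is normalized by rescaling its states.

The *mean tree size* of a nonzero function $f$ is
$$\tau=\frac{\sum_t|t|\,f(t)^2}{\|f\|_2^2}\ \ge 1.$$
The numerator is the sum of the squared entries of $H_f$. If $f$ has an SVTA, it equals $\sum_i\mathfrak s_i^2$.

### 2.3 Statement of the Main Result

Running times count arithmetic operations and comparisons on real numbers, square roots, and eigendecompositions of symmetric matrices.

**Theorem 2.** *There is a deterministic algorithm with the following property. Its input is a normalized WTA with $n$ states computing $f\ne0$, the mean tree size $\tau<\infty$ of $f$, an integer $1\le k<n$, and $\varepsilon\in(0,1]$. Its output is a WTA with at most $k$ states computing a function $\hat f$ such that*
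$$\|f-\hat f\|_2\le10\sqrt{k+2}\;\mathrm{OPT}_k(f)+\varepsilon\|f\|_2 .$$
*Its running time is polynomial in the number $nd_n$ of transition weights, in $\log\tau$ and in $\log(1/\varepsilon)$.*

The proof is completed in Section 6. Truncation admits no guarantee of this form.

**Proposition 3.** *For every $\beta\in(0,1)$ there is a function $f$ with a two-state SVTA such that $\mathrm{OPT}_1(f)\le\beta$, while the truncation to one state has $\ell^2$ error at least $1/2$.*

*Proof.* Take leaves $a,b$, a unary symbol $g$, and $\lambda\in(0,1)$. Set
$$\alpha=(1,\beta)^\top,\quad A^a=(1,0)^\top,\quad A^b=(0,\sqrt{1-\lambda^2})^\top,\quad A^g=\mathrm{diag}(0,\lambda).$$
This WTA is normalized. The indicator function of the tree $a$ needs one state and is at distance $\beta$ from $f$.

The context Gramian is $\alpha\alpha^\top+\mathrm{diag}(0,\beta^2\lambda^2/(1-\lambda^2))$. SVTA truncation projects the automaton onto the leading unit eigenvector $v$ of this matrix. As $\lambda\to1$, we have $v\to\pm(0,1)^\top$. The truncation then assigns to $a$ the value $(\alpha^\top v)(v^\top A^a)\to0$, whereas $f(a)=1$. □

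**Conventions.** From now on $(\alpha,A)$ is normalized, $\|f\|_2=1$, and $\mathrm{OPT}=\mathrm{OPT}_k(f)$. We set
$$\theta=\frac{\varepsilon^2}{400(k+2)},\qquad\delta=\frac{\theta^2}{4n\tau},\qquad\gamma=\sqrt{1-\delta}.$$
In particular $\delta\le\min(\theta,1/(4n))$. Let $f_\gamma(t)=\gamma^{|t|}f(t)$. Since $(1-\gamma^{|t|})^2\le\delta|t|$, we have
$$\|f-f_\gamma\|_2\le\theta. \tag{1}$$

## 3 The Gramian Inequality

Let $K\in\mathbb R^{m\times d_m}$ be the transition matrix of another automaton, with tree mapping $\omega_K$, and suppose that $\|K\|\le1$. Induction on the depth of the trees shows that its Gramian is at most $I$. The cross Gramian
$$C_K=\sum_t\gamma^{|t|}\,\omega(t)\,\omega_K(t)^\top$$
therefore converges absolutely, and $\|C_K\|\le\gamma$. Splitting the sum according to the root symbol gives
$$C_K=\gamma A\,C_K^{\otimes}K^\top. \tag{2}$$

We first show that every $k$-state approximation gives a solution of rank at most $k$ to an inequality version of the Gramian equation.

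**Lemma 4.** *Let $f'$ be square-summable and computed by a WTA with at most $k$ states. There is a matrix $X$ of rank at most $k$ such that*
$$0\preceq X\preceq I,\qquad X\preceq\gamma^2F(X),\qquad\alpha^\top(I-X)\alpha\le\|f-f'\|_2^2+2\theta .$$

*Proof.* If $f'=0$, take $X=0$. Otherwise consider a minimal WTA for $f'$. The coordinates of its tree mapping form a basis of the row space of $H_{f'}$. The rows $t\mapsto f'(c[t])$, where $c$ is a context, are square-summable. After a change of basis the automaton is thus normalized, and its transition matrix satisfies $KK^\top=I$.

Let $X=C_KC_K^\top$. By (2) and $K^\top K\preceq I$, we have $X\preceq\gamma^2F(X)$.

Let $\Pi$ be the orthogonal projection of $\ell^2$ onto the span of the coordinates of $\omega_K$. This span contains $f'$, and $\alpha^\top X\alpha=\|\Pi f_\gamma\|_2^2$. By (1),
$$1-\|\Pi f_\gamma\|_2^2\le1-\|\Pi f\|_2^2+2\theta\le\|f-f'\|_2^2+2\theta .\qquad\square$$

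In the other direction, an approximate solution of (2) is enough to certify an automaton.

**Lemma 5.** *Let $C\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times d_m}$ satisfy $\|C\|<1$ and $\|K\|\le1$. The function $\hat f$ computed by $(C^\top\alpha,K)$ satisfies*
$$\|f-\hat f\|_2^2\le\alpha^\top(I-CC^\top)\alpha+2\theta+\frac8\delta\,\big\|C-\gamma AC^{\otimes}K^\top\big\| .$$

*Proof.* The polynomial map $C\mapsto\gamma AC^{\otimes}K^\top$ sends the unit ball of complex $n\times m$ matrices into the ball of radius $\gamma$. By (2), its fixed point is $C_K$. Since $1-\gamma\ge\delta/2$, Lemma 1 gives
$$\|C-C_K\|\le\frac4\delta\|C-\gamma AC^{\otimes}K^\top\|.$$
The Gramian of $K$ is at most $I$, so $\|\hat f\|_2\le\|C^\top\alpha\|\le1$. By (1),
$$\langle f,\hat f\rangle\ge\langle f_\gamma,\hat f\rangle-\theta=\alpha^\top C_KC^\top\alpha-\theta\ge\|C^\top\alpha\|^2-\|C-C_K\|-\theta .$$
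Substituting these bounds in $\|f-\hat f\|_2^2=1-2\langle f,\hat f\rangle+\|\hat f\|_2^2$ proves the claim. □

## 4 Computing a Relaxed Solution

We pass to the variable $E=I-X$. Since $AA^\top=I$, the inequality $X\preceq\gamma^2F(X)$ becomes
$$E\succeq\delta I+\gamma^2A\big(I-(I-E)^{\otimes}\big)A^\top. \tag{3}$$
The rank constraint can be relaxed to a bound on $\mathrm{tr}(I-E)$. The set defined by (3) is still not convex in general.

### 4.1 Linear Relaxations

For $B\succeq0$, define a map that is linear in $E$ by
$$M_B(E)=\bigoplus_{g\in\mathcal F}\ \sum_{j=1}^{\sharp g}E_{[j]}\Big(I+\sum_{i\ne j}B_{[i]}\Big)^{-1}.$$
The block of a leaf symbol is zero. In each summand the two matrices act on disjoint Kronecker factors. Hence $\|M_B(E)\|\le P\|E\|$, and
$$E\succeq0\ \text{ and }\ 0\preceq B\preceq B'\quad\Longrightarrow\quad M_B(E)\succeq M_{B'}(E). \tag{4}$$

**Lemma 6.** *If $0\preceq E\preceq I$ and $E\preceq B$, then $M_B(E)\preceq I-(I-E)^{\otimes}$.*

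*Proof.* By (4) it suffices to take $B=E$. After diagonalizing $E$, the claim is that for $x_1,\dots,x_p\in[0,1]$,
$$\sum_j\frac{x_j}{1+\sum_{i\ne j}x_i}\le1-\prod_j(1-x_j).$$
Let $\chi_j$ be independent Bernoulli variables with means $x_j$. The indicator of the event that some $\chi_j$ equals $1$ is $\sum_j\chi_j/(1+\sum_{i\neq j}\chi_i)$. Take expectations, and use independence and Jensen's inequality. □

### 4.2 Tightening the Relaxation

Let $\mu>0$ be a guess for $\mathrm{OPT}^2$. We start from the convex set of symmetric matrices
$$\mathcal K_0=\Big\{E:\ \tfrac\delta2I\preceq E\preceq I,\quad\mathrm{tr}(I-E)\le k+\tfrac12,\quad\alpha^\top E\alpha\le\mu\Big\},$$
and add constraints of the form
$$E\succeq\tfrac\delta2I+\gamma^2A\,M_B(E)\,A^\top. \tag{5}$$

We use the ellipsoid method in the following form [9, Theorem 2.4]. Suppose that a convex body in $\mathbb R^d$ lies in a ball of radius $R$ and contains a ball of radius $r$. Suppose also that a concave function is bounded in absolute value by $\Delta$ on the body. Then $O(d^2\log(2R\Delta/(r\eta)))$ separation and gradient computations suffice to find a point of the body whose value is within $\eta$ of the maximum.

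Let $\mathtt{Center}(\mathcal K)$ run this method on $\ln\det E$, with
$$r=\frac{\delta}{4(P+1)},\qquad\eta=\frac{\delta^2}{1600\,n}.$$
Separation is done by eigendecomposition. The routine returns the best point of $\mathcal K$ that it visits. If it visits none, the calling procedure fails.

**Algorithm 1** `Tighten`$(\mu)$

1. Set $E_0\leftarrow\mathtt{Center}(\mathcal K_0)$.
2. For $j=0,1,\dots,\lceil11\,n\ln(2/\delta)\rceil$:
   - let $\mathcal K_{j+1}$ be the set of $E\in\mathcal K_j$ that satisfy (5) with $B=(k+2)E_j$;
   - set $E_{j+1}\leftarrow\mathtt{Center}(\mathcal K_{j+1})$;
   - if $E_j\preceq2E_{j+1}$, return $E_{j+1}$.
3. Fail.

**Theorem 7.** *Algorithm 1 runs in time polynomial in $nd_n$ and $\log(1/\delta)$. Any matrix $E$ that it returns belongs to $\mathcal K_0$ and satisfies*
$$E\succeq\tfrac\delta2I+\gamma^2A\,M_{2(k+2)E}(E)\,A^\top. \tag{6}$$
*If $\mu\ge\mathrm{OPT}^2+4\theta$, the algorithm does not fail.*

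*Proof.* The running time is immediate from the description. Inequality (6) follows from the last constraint added, the stopping test, and (4). It remains to treat the case $\mu\ge\mathrm{OPT}^2+4\theta$.

*An interior point.* Apply Lemma 4 to a function $f'$ with $\|f-f'\|_2^2\le\mathrm{OPT}^2+\theta$. We obtain a solution $E_*$ of (3) with
$$\delta I\preceq E_*\preceq I,\qquad\mathrm{tr}(I-E_*)\le k,\qquad\alpha^\top E_*\alpha\le\mu-\theta .$$
Let $E_\circ=(1-\delta)E_*$, and let $\mathcal B$ be the ball of spectral radius $r$ around $E_\circ$. We have $\frac34\delta I\preceq E_\circ\preceq(1-\delta)I$ and $\mathrm{t r}(I-E_\circ)\le k+\frac14$. Since $r\le\delta/4$, it follows that $\mathcal B\subset\mathcal K_0$.

Suppose that $B\succeq E_*$. By Lemma 6 and (3), the matrix $E_\circ$ satisfies (5) with slack at least $\frac\delta4I$. A perturbation of norm $r$ changes the slack by at most $(P+1)r=\delta/4$. Thus (5) holds on all of $\mathcal B$.

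*The optimality condition.* Assume that $\mathcal B\subset\mathcal K_j$. Then $E_j$ maximizes $\ln\det$ over $\mathcal K_j$ to within $\eta$. For $E\in\mathcal K_j$, let $\lambda_1,\dots,\lambda_n\in(0,2/\delta]$ be the eigenvalues of $E_j^{-1}E$. Put $s=\delta^2/(80n)$. Comparing $E_j$ with $(1-s)E_j+sE$ gives
$$\frac s{20}=\eta\ \ge\ \sum_i\ln\big(1+s(\lambda_i-1)\big)\ \ge\ s\Big(\sum_i\lambda_i-n\Big)-\frac{4ns^2}{\delta^2}.$$
Therefore
$$\mathrm{tr}(E_j^{-1}E)\le n+\tfrac1{10}\qquad\text{for all }E\in\mathcal K_j. \tag{7}$$

*The new bound is valid.* The matrix $Q=E_j^{-1}-I$ is positive semidefinite. By (7) and the trace constraint, $\mathrm{tr}(QE_\circ)\le k+0.6$. Hence
$$\big\|E_\circ^{1/2}E_j^{-1}E_\circ^{1/2}\big\|\le\|E_\circ\|+\mathrm{tr}(QE_\circ)\le k+1.6 .$$
Since $\delta(k+2)\le(n+1)/(4n)\le0.4$, we get
$$E_*\preceq\frac{k+1.6}{1-\delta}\,E_j\preceq(k+2)E_j .$$
It follows that $\mathcal B\subset\mathcal K_{j+1}$. By induction, every call to `Center` succeeds and (7) holds in every round.

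*Termination.* Suppose that round $j$ does not stop. Then one of the eigenvalues $\lambda_i$ of $E_j^{-1}E_{j+1}$ is below $1/2$. Using (7) and $E_{j+1}\in\mathcal K_j$,
$$\ln\det E_j-\ln\det E_{j+1}=\sum_i(\lambda_i-1-\ln\lambda_i)-\Big(\sum_i\lambda_i-n\Big)\ge\ln2-\tfrac12-\tfrac1{10}>\tfrac1{11}.$$
On $\mathcal K_0$, the function $\ln\det$ takes values in $[-n\ln(2/\delta),0]$. The algorithm therefore stops within the allowed number of rounds. □

Only the eigenvalues of $E_j$ that are well below $1$ contribute to the trace of $QE_\circ$. This is why the factor lost is $k+2$, where the usual argument for maximal determinants would lose $n$.

## 5 Rounding a Relaxed Solution

A solution of (6) need not satisfy (3), and $I-E$ may have full rank. The next result repairs both defects. It will be applied to a multiple $D$ of $E$. Eigenvalues of $D$ below $1$ correspond to the states that are kept, and those above $1$ to the states that are removed.

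**Theorem 8.** *Let $D\succ0$ satisfy*
$$D\succ\delta I+\gamma^2A\,M_{D/30}(D)\,A^\top. \tag{8}$$
*Suppose that $D$ has $m<n$ eigenvalues below $1$, and none within distance $1/(100n)$ of $1$. Then one can compute, in time polynomial in $nd_n$ and $\log(1/\delta)$, a WTA with $m$ states whose function satisfies*
$$\|f-\hat f\|_2^2\le\alpha^\top D\alpha+3\theta .$$

The proof takes the rest of this section. If $m=0$, then $\alpha^\top D\alpha\geq 1$ and the zero function will do. We therefore assume $m\ge1$.

After an orthogonal change of basis, $D=\mathrm{diag}(D_0,D_1)$ is diagonal, with $D_0\prec I_m$ and $D_1\succ I_{n-m}$. Put
$$\Xi=D_0(I-D_0)^{-1},\qquad N=D_1(D_1-I)^{-1},\qquad Y=(I-D)^{-1}=\mathrm{diag}(I+\Xi,\ I-N).$$
Then $0\prec\Xi\preceq100n\,I$ and $N\succ I$. We work in the set
$$\Omega=\{\Theta\in\mathbb C^{(n-m)\times m}:\ \Theta^*N\Theta\prec\Xi\},$$
which is the open unit ball of the norm $\|\Theta\|_\Omega=\|N^{1/2}\Theta\,\Xi^{-1/2}\|$. To each $\Theta\in\Omega$ we attach
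$$V=\begin{pmatrix}I\\\Theta\end{pmatrix},\qquad T=\Theta^*(N-I)\Theta,\qquad S=V^*YV=I+\Xi-T .$$
The definition of $\Omega$ says exactly that $S\succ V^*V$. In particular $S\succ I$.

### 5.1 A Tensor Inequality

The following lemma is the counterpart of Lemma 6. It shows that the relaxation, with a constant factor of slack, is strong enough to control Kronecker powers.

**Lemma 9.** *There is an explicit invertible diagonal matrix $\Upsilon$ of order $d_n$, with exactly $d_m$ positive entries, such that*

1. *$(V^{\otimes})^*\,\Upsilon\,V^{\otimes}\succeq S^{\otimes}$ for every $\Theta\in\Omega$;*
2. *$\Upsilon^{-1}\succeq I-M_{D/30}(D)$.*

*Proof.* We treat the block of one symbol of arity $p$. A diagonal position in this block corresponds to a tuple $x=(x_1,\dots,x_p)$ of diagonal entries of $D$. Let $J=\{j:x_j>1\}$. Write $\xi_i=x_i/(1-x_i)$ for $i\notin J$, and $\nu_j=x_j/(x_j-1)$ for $j\in J$. Define the entry of $\Upsilon$ at this position by
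$$\upsilon=\begin{cases}1+e_1(\xi)+\frac74\sum_{r\ge2}e_r(\xi)&\text{if }J=\emptyset,\\[2pt]-(\nu_j-1)-\frac14\sum_{i\ne j}\xi_i&\text{if }J=\{j\},\\[2pt]-\frac14\prod_{j\in J}\nu_j&\text{if }|J|\ge2.\end{cases}$$
The entry is positive at the $m^p$ positions with $J=\emptyset$, and negative at all others.

*Proof of 1.* For $J\subset\{1,\dots,p\}$, let $\Xi_J=\prod_{j\in J}\Xi_{[j]}$. We split $(V^{\otimes p})^*\Upsilon V^{\otimes p}$ according to $J$, and use $\Theta^*\Theta\preceq\Theta^*N\Theta\preceq\Xi$.

- The term of $J=\emptyset$ equals $(I+\Xi)^{\otimes p}+\frac34\sum_{|J'|\ge2}\Xi_{J'}$.
- The term of $J=\{j\}$ equals $-T_{[j]}-\frac14\sum_{i\ne j}(\Theta^*\Theta)_{[j]}\,\Xi_{[i]}$. The sum of these terms over $j$ is at least $-\sum_jT_{[j]}-\frac12\sum_{|J'|=2}\Xi_{J'}$.
- The term of a set $J$ with $|J|\ge2$ equals $-\frac14\prod_{j\in J}(\Theta^*N\Theta)_{[j]}$, which is at least $-\frac14\Xi_J$.

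The total is thus at least $(S+T)^{\otimes p}-\sum_jT_{[j]}$. Expanding the power and using $S\succeq I$ and $T\succeq0$ shows that this is at least $S^{\otimes p}$.

*Proof of 2.* Let $s=\sum_jx_j$. The matrix $M_{D/30}(D)$ is diagonal, and its entry at our position is
$$M=\sum_j\frac{30\,x_j}{30+s-x_j}.$$
It satisfies
$$M\ge\frac{30s}{30+s}\qquad\text{and}\qquad M\ge s-\frac{e_2(x)}{15}. \tag{9}$$
We must show that $1/\upsilon\ge1-M$. When $J\ne\emptyset$, this amounts to $M>1$ and $|\upsilon|\ge1/(M-1)$.

*Case $J=\emptyset$.* If $s\ge2$, then $M>1$ and there is nothing to prove. Otherwise let $Z$ be a sum of independent Bernoulli variables with means $x_j$. Put
$$q=\Pr[Z=0],\qquad\pi=\Pr[Z\ge2],\qquad u=s-(1-q)=\mathbb E\max(Z-1,0).$$
Since $\Pr[Z=r]=q\,e_r(\xi)$, we have $\upsilon=(1+\frac34\pi)/q$. Clearly $u\ge\pi$. Bonferroni's inequality and $3e_3(x)\le s\,e_2(x)$ give $u\ge e_2(x)-e_3(x)\ge e_2(x)/3$. Hence, by (9),
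$$\frac1\upsilon\ \ge\ q-\tfrac34\pi\ \ge\ 1-s+\tfrac14u\ \ge\ 1-s+\frac{e_2(x)}{12}\ \ge\ 1-M .$$

*Case $J=\{j\}$.* Put $y=x_j$ and $u=s-y$. Then
$$|\upsilon|\ge\frac1{y-1}+\frac u4,\qquad M-y\ge u\Big(\frac{30}{30+y+u}-\frac y{30+u}\Big).$$
If $y\le15$, the last bracket is nonnegative. Then $M\ge y$, which suffices. If $y>15$, then $M\ge10$ by (9), and $y-M\le yu/30$. Thus
$$\frac1{M-1}-\frac1{y-1}\le\frac{yu}{270\,(y-1)}\le\frac u4 .$$

*Case $|J|\ge2$.* If $s\ge6$, then $M\ge5$ and $|\upsilon|\ge1/4$, which suffices. Otherwise $2<s<6$, and (9) gives $M-1\ge\frac56s-1\ge s-2$. Let $1+a$ and $1+b$ be two of the entries exceeding $1$. Then
$$|\upsilon|\ge\frac14\Big(\frac1a+\frac1b\Big)\ge\frac1{a+b}\ge\frac1{s-2}\ge\frac1{M-1}.\qquad\square$$

### 5.2 A Holomorphic Self-Map

By (8), Lemma 9 and $AA^\top=I$,
$$I-D\ \prec\ \gamma^2A\big(I-M_{D/30}(D)\big)A^\top\ \preceq\ \gamma^2A\Upsilon^{-1}A^\top. \tag{10}$$
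Let $\mathcal G\subset\mathbb C^{d_n}$ be spanned by the eigenvectors of the real symmetric matrix $\Upsilon-\gamma^2A^\top YA$ that have negative eigenvalues. To find its dimension, we count the negative eigenvalues of
$$\begin{pmatrix}\Upsilon&\gamma A^\top\\\gamma A&I-D\end{pmatrix}$$
in two ways, using the additivity of inertia over Schur complements. Eliminating $\Upsilon$ and using (10) gives $(d_n-d_m)+n$. Eliminating $I-D$ gives $(n-m)+\dim\mathcal G$. Therefore
$$\mathrm{codim}\,\mathcal G=d_m-m. \tag{11}$$

**Proposition 10.** *For every $\Theta\in\Omega$ there is a unique $L\in\mathbb C^{d_m\times m}$ such that the columns of $V^{\otimes}L$ lie in $\mathcal G$ and*
$$\gamma AV^{\otimes}L=\begin{pmatrix}I\\\Theta'\end{pmatrix}\quad\text{for some }\Theta'.$$
*The map $h:\Theta\mapsto\Theta'$ is a holomorphic self-map of $\Omega$. If $\Theta$ is real, so are $L$ and $\Theta'$. If $S'$ is the matrix attached to $\Theta'$, then*
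$$L^*S^{\otimes}L\preceq S'. \tag{12}$$

*Proof.* By (11), the space $\mathcal L=\{\ell\in\mathbb C^{d_m}:V^{\otimes}\ell\in\mathcal G\}$ has dimension at least $m$. Let $\ell\in\mathcal L$ be nonzero, and put $u=V^{\otimes}\ell\ne0$ and $v=\gamma Au$. Then
$$v^*Yv\ >\ u^*\Upsilon u\ \ge\ \ell^*S^{\otimes}\ell\ \ge\ \|u\|^2\ \ge\ \|v\|^2. \tag{13}$$
The four inequalities follow, in order, from the definition of $\mathcal G$, Lemma 9, the bound $S\succeq V^*V$, and $\|A\|=1$.

Write $v=(v_0,v_1)$ with $v_0\in\mathbb C^m$. Since $Y-I=\mathrm{diag}(\Xi,-N)$, the chain (13) gives
$$v_1^*Nv_1<v_0^*\,\Xi\,v_0. \tag{14}$$
In particular $v_0\ne0$. The linear map $\ell\mapsto v_0$ is therefore injective on $\mathcal L$, and hence is a bijection onto $\mathbb C^m$. Its inverse is $L$. Inequality (14) now says that $\Theta'\in\Omega$, and (13) gives (12).

Each column of $L$ solves a square nonsingular linear system. There are $d_m-m$ equations for membership in $\mathcal G$, and $m$ equations that prescribe $v_0$. The coefficients are real polynomials in the entries of $\Theta$. Thus $L$ and $h$ are rational functions of $\Theta$ with real coefficients and no poles in $\Omega$. □

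### 5.3 Computing Approximate Fixed Points

Simply iterating $h$ comes with no useful rate of convergence. We use analytic continuation instead.

**Lemma 11.** *For any $\eta\in(0,1)$, one can compute a real $\Theta\in\Omega$ with $\|\Theta-h(\Theta)\|_\Omega\le\eta$ in time polynomial in $nd_n$ and $\log(1/\eta)$.*

*Proof.* All norms in this proof are $\|\cdot\|_\Omega$. Let $\rho_j=(3/4)^j$. We construct real points $z_j\in\Omega$ whose residuals
$$w_j=z_j-(1-\rho_j)h(z_j)$$
satisfy $\|w_j\|\le\rho_j/8$. Then $\|z_j-h(z_j)\|\le2\rho_j$, so $O(\log(2/\eta))$ steps suffice. We start from $z_0=0$.

Given $z_j$, consider for $|\zeta|<2$ the map
$$\phi_\zeta=\big(1-\rho_j+\tfrac14\zeta\rho_j\big)\,h+(1-\zeta)w_j .$$
Its values have norm at most $1-\rho_j/8$. Its fixed point $z(\zeta)=\sum_ia_i\zeta^i$ is therefore holomorphic and bounded by $1$ on this disc. Cauchy's estimates give $\|a_i\|\le2^{-i}$. By construction,
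$$z(0)=z_j\qquad\text{and}\qquad z(1)=(1-\rho_{j+1})\,h(z(1)).$$

Choose $q=O(j+1)$ with $2^{-q}\le\rho_{j+1}^2/24$, and set $z_{j+1}=a_0+\dots+a_q$. Then $\|z_{j+1}-z(1)\|\le2^{-q}$. Since $\|z(1)\|\le1-\rho_{j+1}$, the ball of radius $\rho_{j+1}/2$ around $z(1)$ lies in $\Omega$. By Cauchy's estimates, $h$ is $(2/\rho_{j+1})$-Lipschitz on this ball. Hence
$$\|w_{j+1}\|\le2^{-q}\big(1+2/\rho_{j+1}\big)\le\rho_{j+1}/8 .$$

It remains to compute the coefficients. Comparing powers of $\zeta$ in $z(\zeta)=\phi_\zeta(z(\zeta))$ shows that, for $i\ge1$, the vector $(I-\phi_0'(z_j))\,a_i$ is the coefficient of $\zeta^i$ in $\phi_\zeta\big(\sum_{l<i}a_l\zeta^l\big)$. The operator $I-\phi_0'(z_j)$ is invertible by Lemma 1. The map $h$ is defined by matrix products and one nonsingular linear system. It can therefore be evaluated on power series truncated at order $q$, and in particular differentiated, in time polynomial in $nd_n$ and $q$. All quantities involved are real. □

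**Proof of Theorem 8.** Let $\Theta$ be given by Lemma 11. Let $L$ and $\Theta'=h(\Theta)$ be given by Proposition 10, and mark the matrices attached to $\Theta'$ with a prime. Set
$$C=VS^{-1/2},\qquad C'=V'S'^{-1/2},\qquad K^\top=(S^{1/2})^{\otimes}\,L\,S'^{-1/2}.$$
We output the automaton $(C^\top\alpha,K)$. We have $\|C\|<1$ because $V^\top V\prec S$, and $\|K\|\le1$ by (12). Moreover
$$\gamma AC^{\otimes}K^\top=\gamma AV^{\otimes}L\,S'^{-1/2}=C'.$$

We claim that $CC^\top\succeq I-D$. Given $x\in\mathbb R^n$, write $Y^{-1}x=Va+w$ with $a=S^{-1}V^\top x$. Then $V^\top Yw=0$. The form $Y$ has exactly $m$ positive eigenvalues, and it is positive definite on the $m$-dimensional range of $V$. Hence $w^\top Yw\le0$, and
$$x^\top(I-D)x=a^\top Sa+w^\top Yw\le a^\top Sa=x^\top CC^\top x .$$

Next we bound $\|C-C'\|$. From $\|\Xi\|\le100n$ we get
$$\|V\|\le11\sqrt n,\qquad\|V-V'\|\le10\sqrt n\,\eta,\qquad\|S-S'\|=\|T-T'\|\le200\,n\,\eta .$$
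Since $S,S'\succeq I$, we also have $\|S^{-1/2}-S'^{-1/2}\|\le\frac12\|S-S'\|$. Thus $\|C-C'\|\le1110\,n^{3/2}\eta$. Lemma 5 now yields
$$\|f-\hat f\|_2^2\le\alpha^\top D\alpha+2\theta+8880\,n^{3/2}\eta/\delta .$$
Taking $\eta=\theta\delta/(8880\,n^{3/2})$ completes the proof. □

## 6 Approximate Minimization of Weighted Tree Automata

### 6.1 The Algorithm

**Algorithm 2** `Minimize`$(\alpha,A,k,\varepsilon)$

1. Run `Tighten`$(\mu)$ for $\mu=\theta,\ \frac32\theta,\ (\frac32)^2\theta,\dots$, until it returns a matrix $E$.
2. Among the numbers $c_l=60(k+2)\big(1+\frac l{15n}\big)$, for $l=0,\dots,n$, choose one, $c$, such that $D=cE$ has no eigenvalue within distance $1/(100n)$ of $1$.
3. Return the automaton that Theorem 8 constructs from $D$.

**Proof of Theorem 2.** By Theorem 7, step 1 stops at a value
$$\mu\le\tfrac32(\mathrm{OPT}^2+4\theta).$$
Since $\mathrm{OPT}\le1$, this takes $O(\log(1/\theta))$ calls.

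In step 2, consecutive candidates have ratio at least $1+1/(16n)$. Each of the $n$ eigenvalues of $E$ therefore excludes at most one of the $n+1$ candidates. The chosen value satisfies $60(k+2)\le c\le64(k+2)$.

We check the remaining hypotheses of Theorem 8. We have $2(k+2)E\preceq D/30$. Multiplying (6) by $c$ and using (4) thus gives (8). If $D$ had $k+1$ eigenvalues below $1$, then, since $E\preceq I$,
$$\mathrm{tr}(I-E)\ge(k+1)(1-1/c)>k+\tfrac12 ,$$
which contradicts $E\in\mathcal K_0$. The output therefore has $m\le k$ states. Its error satisfies
$$\|f-\hat f\|_2^2\le64(k+2)\mu+3\theta\le96(k+2)\,\mathrm{OPT}^2+400(k+2)\theta=96(k+2)\,\mathrm{OPT}^2+\varepsilon^2 .$$
Taking square roots gives the stated bound. The running time follows from Theorems 7 and 8, because $\log(1/\delta)=O(\log(n\tau/\varepsilon))$. □

The algorithm also certifies its answer. By Theorem 7, each value $\mu$ at which `Tighten` fails proves the lower bound $\mathrm{OPT}^2>\mu-4\theta$.

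### 6.2 Agnostic Learning

The next result makes no assumption on the source of the data. In particular, it needs no lower bound on any singular value.

**Corollary 12.** *Fix a ranked alphabet. Given $k\geq1$ and $s$ independent samples from an arbitrary distribution $p$ on trees, one can compute a WTA with at most $k$ states whose function satisfies*
$$\mathbb E\,\|p-\hat f\|_2\le10\sqrt{k+2}\;\mathrm{OPT}_k(p)+\frac{10\sqrt{k+2}+2}{\sqrt s}.$$
*In the model of Section 2.3, the running time is polynomial in the total number of nodes in the sample.*

*Proof.* The empirical distribution $\tilde p$ satisfies $\mathbb E\|p-\tilde p\|_2^2\le1/s$. It is computed by the WTA with one state for each distinct subtree of the sample, in which $\omega(t)$ is the corresponding coordinate vector if $t$ is such a subtree, and zero otherwise. This WTA is normalized, and its mean tree size is at most the size of the largest sampled tree.

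If it has at most $k$ states, return it. Otherwise apply Theorem 2 with $\varepsilon=1/\sqrt s$. The claim follows from the triangle inequality and from $\mathrm{OPT}_k(\tilde p)\le\mathrm{OPT}_k(p)+\|p-\tilde p\|_2$. □

## 7 Conclusion

We showed that a WTA in singular value form can be reduced to any prescribed number $k$ of states, with an $\ell^2$ error within a factor $O(\sqrt k)$ of the optimum, up to an additive term that enters the running time logarithmically. SVTA truncation has no guarantee of this kind. The polynomial Gramian equation, which is what makes the canonical form hard to compute for trees, also controls the best approximations once it is read as an inequality.

The result has limitations. It is stated in real arithmetic, and we have not analyzed its bit complexity. Like truncation, it starts from a normalized automaton, and its output may take negative values even when the input is a distribution. We have not optimized the constant, and we do not show that the growth $\sqrt k$ is necessary. It would be interesting to determine the best factor that can be achieved in polynomial time, and to find an analogous guarantee in total variation.
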